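\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{system}[theorem]{System}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Prescribing the stabilizability radius of linear switched systems with one singular matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
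\maketitle

\begin{abstract}
For a non-nilpotent singular matrix and a rotation of the plane, Dettmann and Zhang showed that the stabilizability radius takes each value below one only on a set of angles of zero Hausdorff dimension. We show that in higher dimensions it can be any upper semicontinuous function $f:[0,1]\to[a,b]$, where $0<a\le b<1$. The system consists of a fixed singular matrix and a rotation whose angles are affine in the parameter, and its dimension depends only on $a$ and $b$. In particular, every $G_\delta$ subset of $[0,1]$ occurs as a level set. With more matrices, complex dimension two is enough: if $f$ is positive and upper semicontinuous and $\sup f<B\inf f$ for an integer $B\ge3$, then $f$ is realized by $B+4$ matrices, of which only one, of rank one, depends on the parameter, and does so affinely. Families of this kind may need $B+1$ matrices, and cannot realize all functions with zeros. In both constructions the joint spectral subradius also equals $f$, and the finiteness property fails at every parameter.
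\end{abstract}

\section{Introduction}

The best decay rate that can be obtained by switching between finitely many linear maps is hard to compute, and it is sensitive to perturbations of the maps. Background can be found in \cite{jungers2009,jungers2017,bochi2015}. This paper is about how irregular the dependence on a parameter can be.

A set $\M=\{M_1,\dots,M_m\}$ of $n\times n$ matrices defines the switched system
\begin{equation}
x(t+1)=M_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad \sigma(t)\in\{1,\dots,m\}.
\end{equation}
Write $\M^t$ for the set of products of length $t$. The joint spectral subradius and the stabilizability radius \cite{jungers2017} are
\begin{align}
\check\rho(\M)&=\lim_{t\to\infty}\min_{A\in\M^t}\|A\|^{1/t},\\
\tilde\rho(\M)&=\sup_{x_0}\inf\{c\ge0 : \exists\,\sigma,\ C \text{ with } \|x(t)\|\le Cc^t\|x_0\| \text{ for all } t\}.
\end{align}
In $\tilde\rho$ the switching law may depend on $x_0$, so $\tilde\rho\le\check\rho$. As in \cite{dz}, the system has the \emph{finiteness property} if some $A\in\M^t$, $t\ge1$, has spectral radius $\rho(A)=\tilde\rho^{\,t}$.

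Both radii are upper semicontinuous in the matrices. For $\check\rho$, see \cite{bochi2015}. If $\tilde\rho<c$, each unit vector $x$ satisfies $\|Ax\|<c^t$ for some $t\ge1$ and $A\in\M^t$. By compactness finitely many products suffice, so the same is true for nearby matrix sets, and concatenating these products gives $\tilde\rho\le c$ for them.

Dettmann and Zhang \cite{dz} obtained much more precise information for a non-nilpotent singular $2\times2$ matrix together with the rotation $R_{\alpha\pi}$ through the angle $\alpha\pi$.

\begin{example}[\cite{dz}, Section 6]
For $\M=\{\operatorname{diag}(2,0),R_{\alpha\pi}\}$,
\begin{equation}
\tilde\rho=\check\rho=\inf_{l\in\mathbb N}|2\cos l\alpha\pi|^{1/(l+1)}.
\end{equation}
\end{example}

Functions of this type are very discontinuous, but they are arithmetically rigid. For $0\le c<1$, the level set $\{\alpha:\tilde\rho=c\}$ has zero Hausdorff dimension, and so does its subset on which the finiteness property fails \cite[Theorem 4.9 and Corollary 4.10]{dz}. We ask how far such results extend.
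\begin{itemize}
\item Do they hold for a singular matrix and a rotation in higher dimensions?
\item Apart from upper semicontinuity, what restricts the stabilizability radius along a one-parameter family of systems with a singular matrix?
\end{itemize}

The first answer is no, and the second is that nothing does, provided the radius is bounded away from zero. Theorem~\ref{thm:plane} realizes every upper semicontinuous $f$ on $[0,1]$ with $\inf f>0$ by moving one entry of one matrix in a finite set of complex $2\times2$ matrices. This also gives real $4\times4$ families, in which one matrix of rank two moves along a line. If $B\ge3$ is an integer with $\sup f<B\inf f$, we use $B+4$ matrices. Theorem~\ref{thm:lower} gives limits, valid in every dimension, for families in which only a rank one matrix moves, and moves affinely: $B+1$ matrices may be necessary, the condition $\inf f>0$ cannot be omitted, and real matrices do not suffice. Theorem~\ref{thm:rot} realizes every upper semicontinuous $f:[0,1]\to[a,b]\subset(0,1)$ by a fixed real singular matrix and a rotation with angles affine in $\alpha$, in a dimension depending on $a$ and $b$. For such pairs, the possible level sets at a height $c\in(0,1)$ are exactly the $G_\delta$ sets.

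Besides \cite{dz}, the closest earlier work is that of Morris \cite{morris2017}. For a real rank one $2\times2$ matrix and a matrix with non-real eigenvalues, he showed that $\check\rho$ is almost everywhere positive, discontinuous and attained by a finite product, while on a residual set it is zero and not attained. Bochi and Morris \cite{bochi2015} characterized the continuity points of $\check\rho$ among compact sets of invertible matrices, and found open sets of pairs in which $\check\rho$ is generically not attained. Dense discontinuities with respect to the initial state were found in \cite{dettmann2020}. These works exhibit particular irregularities. We know of no earlier result that realizes an arbitrary function, even an arbitrary positive continuous one, as either radius along an affine or analytic family.

Several of our devices are borrowed. Storing digits in triangular matrices and testing them with a rank one matrix goes back to Paterson \cite{paterson1970}. Letting a real constant carry infinitely much information appears in Rabin's work on probabilistic automata \cite{rabin1963}. Averaging a singular kernel over the translation parts of affine maps is as in Falconer \cite{falconer1988}, and our limiting argument follows the usual proof that the fine topology of potential theory is a Baire topology. Selecting among many matrices with one matrix of finite order is a standard reduction, see \cite{blondel1997}.

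Throughout, $\mathbb N$ contains $0$, $|u|$ is the length of a word $u$, and words may be empty. Cubes are closed and have sides parallel to the coordinate axes. For complex matrices the radii are defined on $\mathbb C^n$. They are unchanged, as are spectral radii, when $\mathbb C^n$ is identified with $\mathbb R^{2n}$.

Section~\ref{sec:one} recalls the effect of a rank one product. Section~\ref{sec:plane} contains the main construction, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:rot} treats a singular matrix and a rotation, and ends with examples.

\section{Rank one products}\label{sec:one}

We need the following form of \cite[Proposition 3.1]{dz}; compare also \cite[Lemma 2.4]{morris2017}.

\begin{lemma}\label{lem:one}
Let $\M$ be a finite set of real or complex matrices.
\begin{enumerate}
\item If some product has rank at most one, then $\tilde\rho=\check\rho=\inf\{\rho(A)^{1/t}:t\ge1,\ A\in\M^t\}$.
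\item Let $\M=\{A_1,\dots,A_{m-1},P\}$ with $P$ of rank at most one. For a word $u=\ell_1\cdots\ell_t$ put $A_u=A_{\ell_1}\cdots A_{\ell_t}$ and $F(u)=\tr(PA_u)$. Then
\begin{equation}\label{eq:factor}
\rho(PA_{u_1}\cdots PA_{u_k})=|F(u_1)|\cdots|F(u_k)|
\end{equation}
and $\tilde\rho=\check\rho=\inf_u|F(u)|^{1/(|u|+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Writing $P$ as a column times a row gives \eqref{eq:factor}. In either case let $\varphi$ be the infimum in the statement. Gelfand's formula gives $\tilde\rho\le\check\rho\le\varphi$, so we may assume $\varphi>0$. Let $vw^\top$ be a product of rank one and length $t_0$, equal to $P$ in the second case. For every $A\in\M^t$,
\[
|w^\top Av|=\rho(vw^\top A)\ge\varphi^{t+t_0},
\]
where in the second case we use \eqref{eq:factor}. Hence no trajectory from $v$ has a rate below $\varphi$, and $\tilde\rho\ge\varphi$.
\end{proof}

\section{Two dimensions: Complex case}\label{sec:plane}

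\subsection{A singular matrix and triangular matrices}

Fix an integer $B\ge3$ and an upper semicontinuous function $f$ on $[0,1]$ with
\begin{equation}\label{eq:norm}
1/B<\inf f\le\sup f<1 .
\end{equation}
Choose $\lambda$ and $W$ such that
\begin{equation}\label{eq:weights}
1<\lambda<B\inf f,\qquad W\ge\lambda,\qquad \lambda^{-1/2}+3W^{-1/2}<1 .
\end{equation}
We use $B+3$ letters: the digits $j=0,\dots,B-1$, of weight $\omega_j=\lambda$, and the letters $\sL,\sR,\sS$ (left, right, shift), of weight $W$.

\begin{system}\label{sys:plane}
Let $\kappa>0$ and $(\xi,\theta)\in X=(1,2)\times(0,1)^3$. Define maps $\phi_\ell(z)=r_\ell z+\gamma_\ell$ of $\mathbb C$ by
\begin{equation}
\phi_j(z)=\frac{z+j}{B},\quad \phi_\sL(z)=\frac{z+\ii\theta_1}{2},\quad
\phi_\sR(z)=\frac{z+1+\ii\theta_2}{2},\quad \phi_\sS(z)=z+\ii .
\end{equation}
For $\alpha\in[0,1]$, the set $\M(\alpha)$ consists of the $B+4$ matrices
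\begin{equation}
A_\ell=\omega_\ell\begin{pmatrix}r_\ell&\gamma_\ell\\0&1\end{pmatrix},\qquad
P(\alpha)=\kappa\begin{pmatrix}\ii\theta_3\\1\end{pmatrix}\begin{pmatrix}-1&\alpha+\ii\xi\end{pmatrix}.
\end{equation}
\end{system}

For $u=\ell_1\cdots\ell_t$ let $\phi_u=\phi_{\ell_1}\circ\dots\circ\phi_{\ell_t}$, and let $\omega(u)$ and $r(u)$ be the products of the $\omega_{\ell_i}$ and of the $r_{\ell_i}$. Then $\tr(P(\alpha)A_u)=\kappa\,\omega(u)(\alpha+\ii\xi-\phi_u(\ii\theta_3))$.

The \emph{pattern} $\tau$ of $u$ is obtained by replacing every digit by a single symbol $\sD$. Both $\omega$ and $r$ depend only on the pattern, and by \eqref{eq:weights},
\begin{equation}\label{eq:sum}
\sum_\tau\omega(\tau)^{-1/2}=\sum_{t\ge0}\bigl(\lambda^{-1/2}+3W^{-1/2}\bigr)^t<\infty .
\end{equation}
Let $e_1(\tau)$, $e_2(\tau)$ and $y(\tau)$ be the sums of $r$ over the prefixes of $\tau$ ending in $\sL$, $\sR$ and $\sS$ respectively. Put $e(\tau)=(e_1(\tau),e_2(\tau),r(\tau))$ and $x(u)=\operatorname{Re}\phi_u(0)$. Expanding $\phi_u$ gives
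\begin{equation}\label{eq:F}
F_\alpha(u):=\tr(P(\alpha)A_u)=\kappa\,\omega(\tau)\Bigl(\alpha-x(u)+\ii\bigl(\xi-y(\tau)-\theta\cdot e(\tau)\bigr)\Bigr).
\end{equation}
We need three notions concerning patterns.
\begin{itemize}
\item The \emph{address} of $\tau$ is the word $p$ formed by its letters $\sL,\sR$ that are not preceded by any $\sD$. An address of length $k$ determines the dyadic interval $I_p=[e_2(p),1-e_1(p)]$ of length $2^{-k}$. Every $\phi_\ell$ maps the strip $0\le\operatorname{Re}z\le1$ into itself, so $x(u)\in I_p$. We write $\bar e_p=(e_1(p),e_2(p),0)$.

\item A pattern is \emph{reduced} if it contains none of $\sD\sS^B$, $\sL\sS^2$, $\sR\sS^2$. The replacements $j\sS^B\to\sS j$, $\sL\sS^2\to\sS\sL$ and $\sR\sS^2\to\sS\sR$ leave $\phi_u$ unchanged and decrease both length and weight.

\item A pattern $\sigma$ is \emph{$p$-simple} if deleting its letters $\sS$ leaves $p\sD^l$ for some $l\in\mathbb N$. Then $r(\sigma)=2^{-k}B^{-l}$ and $e(\sigma)=\bar e_p+(0,0,r(\sigma))$. As the digits vary, $x(u)$ runs through the left endpoints of the $B^l$ equal parts of $I_p$. For fixed $p$ and $l$, the map $y$ is a bijection from the reduced $p$-simple patterns onto $2^{-k}B^{-l}\mathbb N$, because the lengths of the runs of $\sS$ are the integer part and the digits of a mixed radix expansion.
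\end{itemize}

The plan is as follows. For $\alpha\in I_p$, the digits of a $p$-simple pattern can be chosen to make the real part of \eqref{eq:F} small. The imaginary part does not depend on the digits. We will choose $(\xi,\theta)$ so that, for all $p$ at once, the size of the imaginary part records the number $\max_{I_p}f$. Different addresses can be told apart because of the next lemma.

\begin{lemma}\label{lem:sep}
Let $p$ be an address of length $k$. If the address of $\tau$ does not begin with $p$, then $\|e(\tau)-\bar e_p\|_\infty\ge2^{-k}/6$.
\end{lemma}

\begin{proof}
Deleting the letters $\sS$ does not change $e(\tau)$, so assume there are none. Every pattern has $e_1+e_2<1$, and $e_1(p)+e_2(p)=1-2^{-k}$. If the address of $\tau$ has length $j<k$, then
\[
e_1(\tau)+e_2(\tau)\le1-2^{-j}+2^{-j}/B\le1-\tfrac43\,2^{-k},
\]
which gives the claim. Otherwise $\tau$ begins with an address $p'\ne p$ of length $k$. The numbers $e_i(p')-e_i(p)$, $i=1,2$, are nonzero multiples of $2^{-k}$ with sum zero. One of them is therefore at least $2^{-k}$, and $e_i(\tau)\ge e_i(p')$.
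\end{proof}

\subsection{Choice of the constants}

For a pattern $\tau$ with address $p$, put
\begin{equation}
f_\tau=\max\{f(\alpha):\alpha\in[0,1],\ \dist(\alpha,I_p)\le\lambda^{-|\tau|}\},\qquad
\delta(\tau)=\frac{f_\tau^{|\tau|}}{\omega(\tau)}\le\frac1{\omega(\tau)} .
\end{equation}
The inequality $\tilde\rho\ge f$ will follow from the finiteness of
\begin{equation}\label{eq:Psi}
\Psi(\xi,\theta)=\sum_{\tau\text{ reduced}}\left(\frac{\delta(\tau)}{|\xi-y(\tau)-\theta\cdot e(\tau)|}\right)^{1/2}.
\end{equation}
For the opposite inequality, call $(p,c,N)$ a \emph{target} if $p$ is an address, $c$ is rational with $\max_{I_p}f<c<1$, and $N$ is a positive integer. To a target we attach the open sets
\begin{align}
G&=\bigl\{h\in\mathbb R: N\omega(\sigma)\bigl(r(\sigma)+|h-y(\sigma)|\bigr)<c^{|\sigma|}\text{ for some $p$-simple }\sigma\bigr\},\label{eq:G}\\
U(p,c,N)&=\{(\xi,\theta)\in X:\xi-\theta\cdot\bar e_p\in G\}.
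\end{align}
We look for a point that lies in every $U(p,c,N)$ and at which $\Psi$ is finite.

\begin{lemma}\label{lem:mean}
Let $Q\subset\mathbb R^d$ be a cube of side $\Delta$.
\begin{enumerate}
\item If $g(\zeta)=g_0+v\cdot\zeta$ with $v\ne0$, then the mean of $|g|^{-1/2}$ over $Q$ is at most $3(\Delta\|v\|_\infty)^{-1/2}$, and is continuous in $g_0$.
\item Let $\Phi=\sum_j\beta_j|g_j|^{-1/2}$, where $\beta_j>0$ and the $g_j$ are nonconstant affine functions. If $\Phi(\zeta)<\infty$, then the mean of $\Phi$ over cubes $Q\ni\zeta$ tends to $\Phi(\zeta)$ as $\Delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $|s|^{-1/2}$ over an interval of length $\Delta\|v\|_\infty$ depends continuously on the position of the interval, and is at most $2\sqrt2(\Delta\|v\|_\infty)^{-1/2}$. Integrating first in the coordinate with the largest coefficient proves the first part.

Let $\zeta\in Q$. If $|g(\zeta)|\ge2d\Delta\|v\|_\infty$, then $|g|\ge|g(\zeta)|/2$ on $Q$. Otherwise we apply the first part. In both cases the mean of $|g|^{-1/2}$ is at most $3\sqrt{2d}\,|g(\zeta)|^{-1/2}$. Each term of $\Phi$ is continuous at $\zeta$, so the second part follows by dominated convergence for series.
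\end{proof}

The next lemma is the main estimate. It says that, after averaging in $\theta$, the series \eqref{eq:Psi} is well behaved wherever a target is missed.

\begin{lemma}\label{lem:cont}
Fix a target $(p,c,N)$ and a cube $\Theta\subset(0,1)^3$. Let $\psi(h)$ be the mean of $\Psi(h+\theta\cdot\bar e_p,\theta)$ over $\theta\in\Theta$. Then the closed set $Z=[0,2]\setminus G$ is nowhere dense, and the restriction of $\psi$ to $Z$ is finite and continuous.
\end{lemma}

\begin{proof}
Appending $\sD$ to a $p$-simple pattern $\sigma$ leaves $y(\sigma)$ unchanged and multiplies $\omega(\sigma)r(\sigma)c^{-|\sigma|}$ by $\lambda/(Bc)<1$. So $G$ contains every $y(\sigma)$. These numbers are dense in $[0,\infty)$, and hence $Z$ is nowhere dense.

Write $\psi=\sum_\tau\psi_\tau$, where $\tau$ is reduced and $\psi_\tau(h)$ is the mean over $\Theta$ of $\delta(\tau)^{1/2}|g_\tau|^{-1/2}$, with
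\[
g_\tau(\theta)=h-y(\tau)-\theta\cdot(e(\tau)-\bar e_p).
\]
The coefficient of $\theta_3$ is nonzero, so each $\psi_\tau$ is continuous by Lemma~\ref{lem:mean}. We show that the series converges uniformly on $Z$. Below, $k=|p|$, and $C$ denotes constants independent of $h$ and $\tau$.

If the address of $\tau$ does not begin with $p$, Lemmas~\ref{lem:sep} and~\ref{lem:mean} give $\psi_\tau\le C\omega(\tau)^{-1/2}$. These terms are summable by \eqref{eq:sum}.

Now let $\tau$ have length $t\ge1$ and an address beginning with $p$. Fix $c_1$ with $\max_{I_p}f<c_1<c$. By upper semicontinuity, $f<c_1$ on a neighbourhood of $I_p$, so there is $t_0$ such that $f_\tau\le c_1$ whenever $t\ge t_0$. Assume $t\ge t_0$ and fix $h\in Z$. Call a $p$-simple pattern $\sigma$ \emph{close} if
\begin{equation}\label{eq:close}
|h-y(\sigma)|\le2^{k+1}t\,r(\sigma).
\end{equation}
The shortest $p$-simple prefix of $\tau$ has $r=2^{-k}$ and $0\le y\le t$, so it is close. Write $\tau=\sigma\tau'$, where $\sigma$ is the longest close $p$-simple prefix. We claim that
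\begin{equation}\label{eq:claim}
\psi_\tau(h)\le C\bigl(\delta(\tau)/r(\sigma)\bigr)^{1/2}.
\end{equation}
There are two cases.
\begin{itemize}
\item If $\tau'$ is empty or begins with $\sL$ or $\sR$, then $\|e(\tau)-\bar e_p\|_\infty\ge r(\sigma)/2$, and Lemma~\ref{lem:mean} gives \eqref{eq:claim}.
\item Otherwise write $\tau=\sigma'\tau''$ with $|\sigma'|=|\sigma|+1$. Then $\sigma'$ is $p$-simple and not close, and
\[
g_\tau(\theta)=h-y(\sigma')-r(\sigma')\bigl(y(\tau'')+\theta\cdot e(\tau'')\bigr).
\]
The last bracket lies between $0$ and $|\tau''|+1\le t$. Hence $|g_\tau|\ge r(\sigma')\ge r(\sigma)/B$ on $\Theta$, which again gives \eqref{eq:claim}.
\end{itemize}
Since $h\notin G$, \eqref{eq:G} and \eqref{eq:close} imply $c^{|\sigma|}/\omega(\sigma)\le Ct\,r(\sigma)$. As $c<1$,
\[
\delta(\tau)\le\Bigl(\frac{c_1}{c}\Bigr)^t\frac{c^{|\sigma|}}{\omega(\sigma)\omega(\tau')},
\qquad\text{so}\qquad
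\psi_\tau(h)\le Ct^{1/2}\Bigl(\frac{c_1}{c}\Bigr)^{t/2}\omega(\tau')^{-1/2}.
\]
The prefix $\sigma$ is reduced, so it is determined by its number of letters $\sD$ and by the integer $y(\sigma)/r(\sigma)$. By \eqref{eq:close} there are at most $(t+1)(2^{k+2}t+1)$ possibilities for it. Summing over $\tau'$ with \eqref{eq:sum}, we find that the patterns of length $t$ under consideration contribute at most $Ct^{5/2}(c_1/c)^{t/2}$. This bound is summable in $t$ and independent of $h\in Z$.
\end{proof}

\begin{lemma}\label{lem:point}
There is a point of $X$ that belongs to $U(p,c,N)$ for every target and at which $\Psi$ is finite.
\end{lemma}

\begin{proof}
We first prove that if $\zeta\in X$ and $\Psi(\zeta)<K$, then for any one target, every neighbourhood of $\zeta$ in $X$ contains a point of $U(p,c,N)$ with $\Psi<K$.

Use the coordinates $(h,\theta)$, where $h=\xi-\theta\cdot\bar e_p$. On $X$ we have $0<h<2$. By Lemma~\ref{lem:mean}, the neighbourhood contains a cube $\Lambda\times\Theta$ on which the mean of $\Psi$ is below $K$. So $\psi(h_0)<K$ for some interior point $h_0$ of $\Lambda$. If $h_0\in G$, we take $\theta\in\Theta$ with $\Psi(h_0,\theta)<K$ and are done.

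Suppose that $h_0\in Z$. By Lemma~\ref{lem:cont}, there are points $h_2\in\Lambda\cap G$ with $h_2>h_0$ arbitrarily near $h_0$. Let $h_1=\max(Z\cap[h_0,h_2])$, so that $(h_1,h_2]\subset G$. By the same lemma, $\psi(h_1)<K$ if $h_2-h_0$ is small enough. Choose $\theta\in\Theta$ with $\Psi(h_1,\theta)<K$. Lemma~\ref{lem:mean}, applied in the single variable $h$ to the intervals $[h_1,h_1+\Delta]$, gives $h\in(h_1,h_2]$ with $\Psi(h,\theta)<K$. This proves the assertion.

By Lemma~\ref{lem:mean} and \eqref{eq:sum}, $\Psi$ is integrable on $X$. Choose $\zeta_0\in X$ and $K$ with $\Psi(\zeta_0)<K<\infty$, and a closed ball in $X$ centred at $\zeta_0$. List the sets $U(p,c,N)$ as $U_1,U_2,\dots$. The assertion gives nested closed balls with radii tending to zero, such that the $j$th ball lies in $U_j$ and has a centre $\zeta_j$ with $\Psi(\zeta_j)<K$. Their common point lies in every $U_j$, and $\Psi\le K$ there by Fatou's lemma.
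\end{proof}

\subsection{The stabilizability radius}

\begin{proposition}\label{prop:main}
If $f$ is upper semicontinuous and satisfies \eqref{eq:norm}, then $(\xi,\theta)$ and $\kappa>2$ can be chosen so that, for every $\alpha\in[0,1]$,
\begin{gather}
|F_\alpha(u)|>2f(\alpha)^{|u|+1}\quad\text{for every word }u,\label{eq:low}\\
\inf_u|F_\alpha(u)|^{1/(|u|+1)}=f(\alpha).\label{eq:inf}
\end{gather}
\end{proposition}

\begin{proof}
Take $(\xi,\theta)$ from Lemma~\ref{lem:point}, let $K=\Psi(\xi,\theta)$, and choose $\kappa>2\max\{1,K^2\}$.

Since $f<1$, it suffices to prove \eqref{eq:low} when the pattern $\tau$ of $u$ is reduced. Let $t=|u|$ and let $p$ be the address of $\tau$. If $\dist(\alpha,I_p)>\lambda^{-t}$, the real part of \eqref{eq:F} gives $|F_\alpha(u)|\ge\kappa\lambda^t\lambda^{-t}>2$. Otherwise $f(\alpha)\le f_\tau$. Each term of \eqref{eq:Psi} is at most $K$, so the imaginary part gives
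\[
|F_\alpha(u)|\ge\kappa\,\omega(\tau)\delta(\tau)/K^2>2f_\tau^{\,t}\ge2f(\alpha)^{t+1}.
\]

For \eqref{eq:inf}, let $c\in(f(\alpha),1)$ be rational. By upper semicontinuity there is an address $p$ with $\alpha\in I_p$ and $\max_{I_p}f<c$. Take an integer $N\ge2\kappa/c$, and let $\sigma$ be given by \eqref{eq:G} for $h=\xi-\theta\cdot\bar e_p$. Choose a word $u$ with pattern $\sigma$ and $|\alpha-x(u)|\le r(\sigma)$. Then
\[
|F_\alpha(u)|\le\kappa\,\omega(\sigma)\bigl(2r(\sigma)+|h-y(\sigma)|\bigr)<\frac{2\kappa}{N}c^{|u|}\le c^{|u|+1}.
\]
Letting $c$ decrease to $f(\alpha)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:plane}
Let $f:[0,1]\to(0,\infty)$ be upper semicontinuous, and let $B\ge3$ be an integer with $\sup f<B\inf f$. There are $B+3$ invertible upper triangular complex $2\times2$ matrices $A_\ell$, and a matrix
\begin{equation}\label{eq:P}
P(\alpha)=\kappa\begin{pmatrix}0&0\\-1&\alpha+\ii\eta\end{pmatrix},\qquad\kappa>0,\quad\eta\in\mathbb R,
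\end{equation}
such that $\M(\alpha)=\{A_\ell\}_\ell\cup\{P(\alpha)\}$ satisfies
\begin{equation}
\tilde\rho(\M(\alpha))=\check\rho(\M(\alpha))=f(\alpha)\qquad\text{for every }\alpha\in[0,1].
\end{equation}
None of the sets $\M(\alpha)$ has the finiteness property.
\end{theorem}

\begin{proof}
Both radii are homogeneous, so we may rescale $f$ to satisfy \eqref{eq:norm}. By Lemma~\ref{lem:one} and Proposition~\ref{prop:main}, both radii of System~\ref{sys:plane} equal $f(\alpha)$. A product of length $t\ge1$ has spectral radius greater than $f(\alpha)^t$. Indeed, if it contains $P(\alpha)$, this follows from \eqref{eq:factor} and \eqref{eq:low} after a cyclic permutation. If not, it is some $A_u$ and has the eigenvalue $\omega(u)>1$. Finally, in the basis $(1,0)^\top,(\ii\theta_3,1)^\top$ the $A_\ell$ remain upper triangular, and $P(\alpha)$ takes the form \eqref{eq:P} with $\eta=\xi-\theta_3$.
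\end{proof}

\begin{remark}
Identifying $\mathbb C^2$ with $\mathbb R^4$, we obtain a characterization. A function on $[0,1]$ with positive infimum is the stabilizability radius along a line segment of finite tuples of real $4\times4$ matrices if and only if it is upper semicontinuous. The same holds for $\check\rho$. Over $\mathbb C$ the dimension two is minimal, since for scalars both radii equal $\min_j|M_j|$, which is continuous.
\end{remark}

\section{Lower bounds for the rank and the number of matrices}\label{sec:lower}

We now consider all families of the type used in Theorem~\ref{thm:plane}, in any dimension.

\begin{system}\label{sys:affine}
For $\alpha\in[0,1]$ let $\M(\alpha)=\{A_1,\dots,A_{m-1},P(\alpha)\}\subset\mathbb C^{n\times n}$, where the $A_j$ are constant, and $P(\alpha)$ is affine in $\alpha$ and always has rank at most one. Let $f(\alpha)=\tilde\rho(\M(\alpha))$.
\end{system}

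By Lemma~\ref{lem:one}, $f(\alpha)=\inf_u|F_\alpha(u)|^{1/(|u|+1)}$, where $F_\alpha(u)=\tr(P(\alpha)A_u)$ is affine in $\alpha$.

\begin{lemma}\label{lem:cover}
Let $0<c<b$, and suppose that every point of $[0,1]$ is within $\epsilon$ of a point where $f\ge b$. Then $\{f<c\}$ can be covered by taking, for each $t\in\mathbb N$, at most $(m-1)^t$ intervals of length
\begin{equation}\label{eq:length}
\frac{2\epsilon}{1-c/b}\Bigl(\frac cb\Bigr)^{t+1}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{f<c\}$ is the union of the sets $E_u=\{\alpha\in[0,1]:|F_\alpha(u)|<c^{|u|+1}\}$. Let $|u|=t$ and $E_u\ne\emptyset$. Within $\epsilon$ of a point of $E_u$ there is a point with $|F_\alpha(u)|\ge b^{t+1}$. So the slope of $F_\alpha(u)$ has modulus at least $(1-c/b)b^{t+1}/\epsilon$. The diameter of $E_u$ is at most $2c^{t+1}$ divided by this modulus.
\end{proof}

\begin{theorem}\label{thm:lower}
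The following hold for System~\ref{sys:affine}.
\begin{enumerate}
\item For each integer $B\ge3$ there is a positive upper semicontinuous function with $\sup f<B\inf f$ that cannot be obtained with $m\le B$, in any dimension.
\item Either $f$ vanishes identically, or $\{f=0\}$ has zero Hausdorff dimension.
\item If the matrices are real and $f$ has no zero, then $f$ is concave.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $f=b:=B-\frac12$ at the multiples of $1/k$, and $f=1$ elsewhere. Fix $c$ with $1<c<b/(B-1)$. The set $\{f<c\}$ has measure one, so if $m\le B$, Lemma~\ref{lem:cover} gives
\[
1\le\frac{2}{k(1-c/b)}\sum_{t\ge0}(B-1)^t\Bigl(\frac cb\Bigr)^{t+1}.
\]
The series converges, so this fails once $k$ is large in terms of $B$.

For the second part, let $b$ be a positive value of $f$ and take $\epsilon=1$. For each $s>0$, the sum of the $s$th powers of the lengths of the covering intervals tends to zero as $c\to0$, by \eqref{eq:length}.

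In the third part, each $F_\alpha(u)$ is a real affine function without zeros on $[0,1]$. Hence $|F_\alpha(u)|^{1/(|u|+1)}$ is concave, and so is the infimum over $u$.
\end{proof}

Thus, within this class, the number $B+4$ in Theorem~\ref{thm:plane} cannot be lowered by more than three, and the theorem does not extend to all nonnegative upper semicontinuous functions. If a single real matrix moves affinely, rank two is the least rank that gives the conclusion.

\section{Higher dimensions: Elliptic case}\label{sec:rot}

\subsection{One singular matrix and one rotation}

\begin{system}\label{sys:rot}
For $\alpha\in[0,1]$ let $\M(\alpha)=\{M,J(\alpha)\}\subset\mathbb R^{n\times n}$, where $n$ is even, $M$ is a constant singular matrix, and
\begin{equation}
J(\alpha)=R_{(\mu_1\alpha+\nu_1)\pi}\oplus\dots\oplus R_{(\mu_{n/2}\alpha+\nu_{n/2})\pi},\qquad\mu_j,\nu_j\in\mathbb Q .
\end{equation}
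\end{system}

The planar system of the introduction is the case $n=2$, $\mu_1=1$, $\nu_1=0$. Since $J(\alpha)$ is orthogonal, we always have $\tilde\rho\le1$.

We will simulate System~\ref{sys:plane}, choosing each letter through the number of rotations between two occurrences of $M$. The difficulty is that $\alpha$ enters only through $J(\alpha)$. By rotating for longer, a switching law can replace $\alpha$ by a multiple of it, at which $f$ may be much smaller. We prevent this by reading the parameter at every letter and penalizing disagreement between the readings. A false value must then be paid for at every letter.

Fix $0<a\le b<1$. Choose integers $B,m,T,q$, depending only on $a$ and $b$, with
\begin{equation}\label{eq:Tq}
B\ge3,\quad Ba>1,\qquad m=B+4,\qquad T>m,\quad T\text{ even},\qquad q>m,\quad b^q\le a^T .
\end{equation}

\begin{lemma}\label{lem:robust}
Let $g:[0,1]\to[a,b]$ be upper semicontinuous, and let $d=4^T+4$. There are real $d\times d$ matrices $H_1(s),\dots,H_m(s)$, polynomial in $s$ of degree at most $T$, with $H_m(s)$ of rank one, such that the following hold for every $s\in[0,1]$.
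\begin{enumerate}
\item $\inf_u\rho\bigl(H_m(s)H_u(s)\bigr)^{1/(|u|+1)}=g(s)^T$, where $u$ ranges over the words in $1,\dots,m-1$.
\item If $k\ge1$, $s_1,\dots,s_k\in[0,1]$, and at most $k'$ of the $s_i$ differ from $s$, then for all $j_1,\dots,j_k\in\{1,\dots,m\}$,
\begin{equation}
\rho\bigl(H_{j_1}(s_1)\cdots H_{j_k}(s_k)\bigr)>g(s)^{Tk+qk'} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:main} to $g$. Number the triangular matrices $A_1,\dots,A_{m-1}$, let $v=(\ii\theta_3,1)^\top$, and identify $\mathbb C^2$ with $\mathbb R^4$. Since $T$ is even, $|\kappa(-z_1+(s+\ii\xi)z_2)|^T$ is a real homogeneous polynomial of degree $T$ in $z\in\mathbb R^4$. We can write it as $w(s)^\top z^{\otimes T}$, with $w(s)$ polynomial of degree at most $T$. Put $\Omega=(\kappa W/a^2)^2$ and
\begin{align*}
H_j(s)&=A_j^{\otimes T}\oplus\Omega\begin{pmatrix}1&0&0&0\\1&1&0&0\\s&0&1&0\\s^2&0&0&1\end{pmatrix},\qquad j<m,\\
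H_m(s)&=\bigl(v^{\otimes T}\oplus(1,0,0,0)^\top\bigr)\bigl(w(s)\oplus(0,s^2,-2s,1)^\top\bigr)^\top .
\end{align*}
For a word $u=j_1\cdots j_t$ in $1,\dots,m-1$ and $s_0,\dots,s_t\in[0,1]$,
\begin{equation}\label{eq:block}
\tr\bigl(H_m(s_0)H_{j_1}(s_1)\cdots H_{j_t}(s_t)\bigr)=|F_{s_0}(u)|^T+\Omega^t\sum_{i=1}^t(s_i-s_0)^2 .
\end{equation}
The first assertion follows from \eqref{eq:inf}.

By \eqref{eq:low} and \eqref{eq:Tq}, the quantity \eqref{eq:block} always exceeds $a^{T(t+1)}\ge g(s)^{q(t+1)}$. We claim that it exceeds $g(s)^{T(t+1)}$ if one of $s_0,\dots,s_t$ equals $s$. If $s_0=s$, this follows from \eqref{eq:low}. Otherwise $t\ge1$ and $s_i=s$ for some $i\ge1$. If $|s-s_0|>\Omega^{-t/2}$, the second term of \eqref{eq:block} exceeds one. If not, \eqref{eq:F} gives
\[
|F_{s_0}(u)-F_s(u)|\le\kappa W^t\Omega^{-t/2}\le a^{2t}\le g(s)^{t+1},
\]
and so $|F_{s_0}(u)|>g(s)^{t+1}$ by \eqref{eq:low}. This proves the claim.

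A product of $k$ factors without $H_m$ has the eigenvalue $\Omega^k>1$. Any other product splits, after a cyclic permutation, into blocks as in \eqref{eq:block}. All the $H_m(s_i)$ have the same image, so its spectral radius is the product of the traces of the blocks. We use the bound $g(s)^{T(t+1)}$ for blocks in which some argument equals $s$, and $g(s)^{q(t+1)}$ for the others. The latter blocks have total length at most $k'$, and the second assertion follows.
\end{proof}

\begin{theorem}\label{thm:rot}
Let $0<a\le b<1$. There are $n$ and $J(\alpha)$ as in System~\ref{sys:rot}, depending only on $a$ and $b$, with the following property. For every upper semicontinuous $f:[0,1]\to[a,b]$ there is a singular $M\in\mathbb R^{n\times n}$ such that
\begin{equation}
\tilde\rho(\{M,J(\alpha)\})=\check\rho(\{M,J(\alpha)\})=f(\alpha)\qquad\text{for every }\alpha\in[0,1],
\end{equation}
and none of these pairs has the finiteness property.
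\end{theorem}

\begin{proof}
The function $s(\alpha)=(1-\cos\alpha\pi)/2$ maps $\mathbb R$ into $[0,1]$ and restricts to a homeomorphism of $[0,1]$. Define $g$ by $g(s(\alpha))=f(\alpha)$ for $\alpha\in[0,1]$, and apply Lemma~\ref{lem:robust}.

\emph{Construction.} Let $Y=Y_0\oplus\dots\oplus Y_{T-1}$, where each $Y_i$ is a copy of $\mathbb R^d$. For $l\in\mathbb N$, with remainder $j$ modulo $q$, define $C_l:Y\to Y$ as follows.
\begin{itemize}
\item For $i\ge1$, it maps $Y_i$ to $Y_{i-1}$ by the identity.
\item If $1\le j\le m$, it maps $Y_0$ to $Y_{T-1-j}$ by $H_j(s(l\alpha/j))$.
\item For other $j$, it maps $Y_0$ to $Y_0$ by the identity.
\end{itemize}
Consider the list of angles
\[
\vartheta_{kji}=\Bigl(\frac kj\alpha+\frac{2i}q\Bigr)\pi,\qquad0\le k\le T,\quad1\le j\le m,\quad0\le i<q .
\]
The entries of $H_j(s(l\alpha/j))$ are linear combinations of the $\cos(kl\alpha\pi/j)$ with $0\le k\le T$, and
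\[
\frac1q\sum_{i=0}^{q-1}\cos\Bigl(l\vartheta_{kji}-\frac{2\pi ij}{q}\Bigr)=
\begin{cases}\cos(kl\alpha\pi/j)&\text{if }l\equiv j\pmod q,\\0&\text{otherwise.}\end{cases}
\]
Hence $C_l=\sum_\vartheta(C'_\vartheta\cos l\vartheta+C''_\vartheta\sin l\vartheta)$, where the sum is over the list, and the real matrices $C'_\vartheta,C''_\vartheta$ depend on neither $l$ nor $\alpha$.

Let $\mathbb R^n=\bigoplus_\vartheta(Y\oplus Y)$ and $J=J(\alpha)=\bigoplus_\vartheta R_\vartheta\otimes I_Y$. After reordering coordinates, $J$ has the form required in System~\ref{sys:rot}, and it does not depend on $f$. Define $V:Y\to\mathbb R^n$ and $V':\mathbb R^n\to Y$ by
\[
Vz=\bigl((z,0)\bigr)_\vartheta,\qquad V'\bigl((z'_\vartheta,z''_\vartheta)\bigr)_\vartheta=\sum_\vartheta(C'_\vartheta z'_\vartheta+C''_\vartheta z''_\vartheta).
\]
Then $V'J^lV=C_l$. The matrix $M=VV'$ is constant and singular, and
\begin{equation}\label{eq:compress}
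\rho(MJ^{l_1}\cdots MJ^{l_N})=\rho(C_{l_1}\cdots C_{l_N}).
\end{equation}
Give $C_l$ the \emph{cost} $l+1$. The total cost on the right of \eqref{eq:compress} is then the length of the product on the left.

\emph{Lower bound.} We show that every product of length $t\ge1$ has spectral radius greater than $f(\alpha)^t$. This is clear for powers of $J$. By cyclic permutation and \eqref{eq:compress}, it remains to consider $C=C_{l_1}\cdots C_{l_N}$ of cost $t$.

Each factor sends each $Y_i$ into a specified $Y_{i'}$. Replacing $C$ by a power, we may assume that some index returns to itself. Nonzero indices decrease, so this closed path visits $0$, and after a cyclic permutation it starts there. The path then consists of steps that act as the identity on $Y_0$, and of excursions. An excursion is a factor $C_l$ with remainder $j\in\{1,\dots,m\}$ acting on $Y_0$, together with the next $T-1-j$ factors to act. It maps $Y_0$ to itself by $H_j(s(l\alpha/j))$ and costs at least $T+l-j$. This is at least $T$, and at least $T+q$ unless $l=j$.

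Suppose there are $k$ excursions, of which $k'$ have $l\ne j$. Then $Tk+qk'\le t$. If $k=0$, then $\rho(C)\ge1$. Otherwise Lemma~\ref{lem:robust}, with $s=s(\alpha)$, gives
\[
\rho(C)\ge\rho(C|_{Y_0})>f(\alpha)^{Tk+qk'}\ge f(\alpha)^t .
\]

\emph{Upper bound.} Let $s=s(\alpha)$. The product $E_j=C_0^{T-1-j}C_j$ costs $T$ and maps $Y_0$ to itself by $H_j(s)$, while $C_0^T$ is a projection of $Y$ onto $Y_0$. For a word $u$ and $k\ge1$, the product $C=(E_mE_u)^kC_0^T$ therefore has rank at most one, spectral radius $\rho(H_m(s)H_u(s))^k$, and cost $kT(|u|+1)+T$. Let $k\to\infty$ and use the first part of Lemma~\ref{lem:robust}. Together with the lower bound, this gives
\[
\inf\{\rho(A)^{1/t}:t\ge1,\ A\in\M(\alpha)^t\}=f(\alpha),
\]
and the infimum is not attained. Finally, $VCV'$ is a product of the matrices $M$ and $J$ with rank at most one, so Lemma~\ref{lem:one} applies.
\end{proof}

\subsection{Level sets and the finiteness property}

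For System~\ref{sys:rot}, let $S(c)=\{\alpha\in[0,1]:\tilde\rho(\M(\alpha))=c\}$.

\begin{corollary}\label{cor:level}
Let $0<c<1$. A set $E\subseteq[0,1]$ equals $S(c)$ for some System~\ref{sys:rot} if and only if it is a $G_\delta$ set. The system can be chosen so that $n$ and $J(\alpha)$ depend only on $c$, and the finiteness property fails for every $\alpha$.
\end{corollary}

\begin{proof}
By upper semicontinuity, $S(c)=\{\tilde\rho\ge c\}\cap\bigcap_{k\ge1}\{\tilde\rho<c+1/k\}$ is a $G_\delta$ set. Conversely, let $E=\bigcap_{k\ge1}O_k$ with $O_k$ open in $[0,1]$. The function
\[
f=c+\frac{1-c}{2}\sum_{k\ge1}2^{-k}\mathbf 1_{[0,1]\setminus O_k}
\]
is upper semicontinuous, takes values in $[c,(1+c)/2]$, and equals $c$ exactly on $E$. Now apply Theorem~\ref{thm:rot}.
\end{proof}

When $M$ has rank one, the covering argument of \cite[Theorem 4.9]{dz} does work in every dimension. So the larger rank of $M$ is essential in Theorem~\ref{thm:rot}.

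\begin{proposition}
If $M$ has rank one, the set of $\alpha$ for which System~\ref{sys:rot} lacks the finiteness property has zero Hausdorff dimension.
\end{proposition}

\begin{proof}
Choose an integer $N\ge1$ with $N\nu_j\in2\mathbb Z$ for all $j$. For $l\equiv i\pmod N$ we have $\tr(MJ(\alpha)^l)=\chi_i(l\alpha)$, where $\chi_i$ is a periodic real analytic function. If some $\chi_i$ vanishes identically, then $\rho(MJ(\alpha)^i)=0$ and the finiteness property always holds. Otherwise the $\chi_i$ have finitely many zeros in a period, all of order at most some $k\ge1$.

If the property fails at $\alpha$, then $\tilde\rho<1=\rho(J(\alpha))$ and the infimum in the second part of Lemma~\ref{lem:one} is not attained. So for some rational $c\in(0,1)$ we have $|\tr(MJ(\alpha)^l)|<c^l$ for infinitely many $l$. For large $l$, the solutions $\alpha\in[0,1]$ of this inequality are covered by $O(l)$ intervals of length $O(c^{l/k})$. Since $\sum_l l\,c^{sl/k}<\infty$ for all $s>0$, each of the countably many values of $c$ contributes a set of dimension zero.
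\end{proof}

We close with some cases of Theorem~\ref{thm:rot} and Corollary~\ref{cor:level}.

\begin{example}
The set $S(1/2)$ can be the whole interval, a compact set of any Hausdorff dimension in $[0,1]$, or exactly the set of transcendental numbers in $[0,1]$.
\end{example}

\begin{example}
Let $E\subseteq[0,1]$ be closed and take $f=\frac14+\frac12\mathbf 1_E$. The pair $\{2M,2J(\alpha)\}$ has stabilizability radius $3/2$ on $E$ and $1/2$ elsewhere. So the stabilizable parameters can form any open subset of $[0,1]$, with the same optimal decay rate throughout.
\end{example}

\begin{example}
The radius can be continuous and nowhere differentiable. It can also be continuous and fail any prescribed modulus of continuity.
\end{example}

\section{Conclusion}

The zero-dimensionality theorems for a singular matrix and a planar rotation do not extend to singular matrices of arbitrary rank. In sufficiently high dimension such a pair realizes every upper semicontinuous function with values in a compact subinterval of $(0,1)$. With more matrices, every upper semicontinuous function with positive infimum occurs in complex dimension two. For families in which only a rank one matrix moves, and moves affinely, the number of matrices needed for all $f$ with $\sup f<B\inf f$ lies between $B+1$ and $B+4$.

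Several questions remain. We do not know whether real dimension two or three suffices when all the matrices may move, or whether the singular matrix can be avoided. The dimension in Theorem~\ref{thm:rot} is large and depends on $a$ and $b$; can it be bounded by an absolute constant? Finally, our constructions do not reach the value zero. Can the set $S(0)$ for System~\ref{sys:rot} have positive Hausdorff dimension without being the whole interval?

\end{document}
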